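# Global Minimization of the Penalized Error of a Recurrent Logistic Neuron: A Quasi-Polynomial Algorithm in Fixed Dimension and a Matching Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the cost of globally minimizing the squared error, with a weight penalty, of a recurrent logistic neuron with $P$ inputs on a training sequence of length $J$. Let the data, the penalty coefficient $\lambda>0$ and an accuracy $\varepsilon$ be rational, with total bit length $N$. We compute weights whose error is within $\varepsilon$ of the global minimum in time $N^{O(P\log J)}$, with no stability assumption. For fixed $P$ this is quasi-polynomial. Conversely, for $P\ge2$, satisfiability of Boolean formulas with on the order of $P\log^2J$ variables reduces to the training problem. The exponent is therefore optimal up to a constant factor, unless satisfiability of formulas with $n$ variables and size $2^{n^{1/3}}$ is decidable in time $O(2^{\delta n})$ for every $\delta>0$. Unconditionally, the error surface has at most $N^{O(P\log J)}$ valleys of a given level and depth, and for $P\ge 2$ it can have $J^{\Omega(P\log J)}$.

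**Keywords:** *recurrent neural networks, penalty term, global minimization, rational approximation, computational complexity*

## 1. Introduction

Recurrent neural networks are usually trained by gradient methods [2], whose convergence has been studied in stochastic and deterministic settings [3, 4, 5]. Ding and Wang [1] considered one recurrent neuron with the penalty $\lambda\|w\|^2$. For a small learning rate and a bounded recurrent weight, they showed that all weights stay bounded and that the gradient tends to zero. Such results do not say how good the limit is or how long it takes to reach. Global guarantees are available for wide diagonal networks, with bounds that deteriorate when long-term dependencies are present [6]. Feedback is known to create serious obstacles to gradient training [7, 8].

Without feedback, global training is better understood. For one sigmoidal neuron it is NP-hard when the input dimension varies [9], and the number of local minima can be exponential in that dimension [10]. ReLU networks of fixed size can be trained in time polynomial in the number of samples [11, 12]. These algorithms do not cover a recurrent neuron, whose unfolded depth is the sequence length $J$. The penalty confines the minimizers to a ball, but derivatives on that ball can be exponential in $J$, so a grid search takes exponential time even for three weights. We know of no earlier algorithm for this problem that is subexponential in $J$.

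We show that the right exponent is $P\log J$. For the upper bound, we approximate the error function by a rational function of the weights of quasi-polynomial degree. For the lower bound, we construct training data that make the neuron read about $\log^2J$ bits from each of $P-1$ weights and evaluate a Boolean formula on them.

Several ideas come from elsewhere. Growth of type $n^{\log n}$ obtained by halving is familiar from parametric shortest paths [13, 14]. Expressing a root as a quotient of contour integrals is classical (see [15]), as is the advantage of rational over polynomial approximation [16]. Our recursion on programs that add a value to an occupied register follows Ben-Or and Cleve [17] and Cook and Mertz [18]. Here, however, there is only one register, and every operation on it is increasing. The maps used to overcome this in Lemma 4 are modelled on steps of Loewner's equation.

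Section 2 describes the network and the training problem. Section 3 states the results, and Section 4 proves them. Section 5 gives an example and notes the limits of the results.

## 2. Network Structure and Training Problem with Penalty

We use the model of [1]. The weight vector is $w=(w_0,\dots,w_P)\in\mathbb R^{P+1}$. The inputs are $\xi^j\in\mathbb R^P$ and the targets are $O^j\in\mathbb R$, for $1\le j\le J$, with $J\ge2$. The neuron evolves by

$$\zeta^0=0,\qquad S^j=w_0\zeta^{j-1}+\sum_{i=1}^Pw_i\xi_i^j,\qquad \zeta^j=g(S^j),\tag{1}$$

and its penalized error is

$$E(w)=\frac12\sum_{j=1}^J(O^j-\zeta^j)^2+\lambda\|w\|^2 .\tag{2}$$

A vector $\hat w$ is *$\varepsilon$-optimal* if $E(\hat w)\le\min E+\varepsilon$. A *$(\theta,\varepsilon)$-valley* is a connected component of $\{E<\theta+\varepsilon\}$ that contains a point with $E\le\theta$. When $\lambda>0$, each valley contains a local minimizer.

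We also consider *layered diagonal networks*. In such a network each neuron follows (1), and its inputs at time $j$ may include the outputs at time $j$ of neurons in lower layers. The network output is one neuron or a weighted sum of neurons, and all weights are penalized.

Logarithms are to base 2. The letters $C,c$ and the constants in $O(\cdot)$ are positive and absolute, and may change from line to line. Time means bit operations.

## 3. Main Results

We make two assumptions.

**(A1)** The activation is $g(x)=1/(1+e^{-x})$.

**(A2)** The inputs, the targets, $\lambda>0$ and $\varepsilon>0$ are rational numbers written in binary. Their total length is $N$.

**Remark.** No bound on the recurrent weight is assumed, and $\lambda$ and $\varepsilon$ may be exponentially small in $N$.

**Theorem 1.** Suppose that (A1) and (A2) hold.

(a) A deterministic algorithm computes, in time $N^{O(P\log J)}$, a rational $\varepsilon$-optimal vector $\hat w$ that also satisfies $\|\nabla E(\hat w)\|\le\varepsilon$.

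(b) For a layered diagonal network with $W$ weights and $D$ layers, whose description is counted in $N$, an $\varepsilon$-optimal vector can be computed in time $N^{O(WD\log J)}$.

**Theorem 2.** Assume (A1). Let $2\le P\le2^d$, and let $F$ be a Boolean formula of size at most $2^d$ with $n\le(P-1)d^2$ variables. In time $2^{O(d)}$ one can construct rational data $\xi^j\in[-1,1]^P$, $O^j\in[0,1]$, with $2^d\le J\le 2^{O(d)}$ and $O(J)$ bits per entry, that have the following property. There are polynomials $Y_1,\dots,Y_n$ in $w$ such that, for every $\lambda\in[0,1]$:

(a) every satisfying assignment of $F$ is the sign vector of $(Y_1(w),\dots,Y_n(w))$ for some $w$ with $E(w)\le C\sqrt J$;

(b) if $E(w)\le cJ/P$, then all $Y_i(w)$ are nonzero and their signs satisfy $F$.

Moreover, these two thresholds satisfy $2C\sqrt J\le cJ/P$.

Theorem 2 is unconditional. To state a time lower bound we use the following hypothesis.

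**(H)** For some $\delta>0$, satisfiability of Boolean formulas with $n$ variables and size at most $2^{n^{1/3}}$ cannot be decided in time $O(2^{\delta n})$.

The exponential time hypothesis [19] makes the same assertion for the much smaller class of 3-CNF formulas. We do not assume it; a reported refutation is mentioned in [12].

**Corollary 1.** Assume (A1) and take $\lambda=\varepsilon=1$.

(a) Under (H), there is $c_0>0$ such that for no fixed $P\ge2$ can $\varepsilon$-optimal weights be computed in time $O(N^{c_0P\log J})$.

(b) If they can be computed in polynomial time for some fixed $P\ge2$, then $\mathrm{FPT}=\mathrm W[1]$.

**Theorem 3.** Suppose that (A1) and (A2) hold.

(a) For a rational level $\theta$ whose length is counted in $N$, there are at most $N^{O(P\log J)}$ $(\theta,\varepsilon)$-valleys.

(b) For each $P\ge2$ and infinitely many $J$, there are data with $\lambda=1$ and $N=O(J^3)$ that have at least $J^{cP\log J}$ $(\theta,\varepsilon)$-valleys, where $\theta=O(\sqrt J)$ and $\varepsilon\ge cJ/P$.

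For fixed $P$, Theorem 1 shows that training is not NP-hard unless NP has quasi-polynomial algorithms. Corollary 1 indicates that it is not polynomial either, already for three weights. Theorem 3 shows, with no complexity assumption, that the same exponent governs the error surface.

## 4. Proofs

We first prove five lemmas. Lemmas 1–3 give the upper bounds, and Lemmas 4 and 5 give the lower bounds. We use the following published facts.

**(F1)** Consider $s$ non-strict polynomial inequalities of degree at most $Z\ge2$ in $k$ real variables, with integer coefficients of $b$ bits. Their solvability can be decided in time $(sZ)^{O(k)}b^{O(1)}$ [20]. Their solution set has $(sZ)^{O(k)}$ connected components [21].

**(F2)** A Boolean formula of size $s$ can be converted in polynomial time into an equivalent formula of depth $O(\log s)$ with binary NAND gates [22].

**(F3)** Let $G$ be holomorphic near $0$, with $G(0)=0$. If $G'(0)=1/2$, then $2^mG^{\circ m}(u)$ converges on a disc about $0$, with uniform error $O(2^{-m})$. If $G'(0)=2$, the same holds for $G^{\circ m}(2^{-m}u)$. This is Koenigs' theorem, with the rate given by its usual proof [23, §8].

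### 4.1. Rational approximation of the recurrence

Let $L\ge n\ge2$ be integers, with $L$ larger than an absolute constant. Consider the chain

$$x_{j+1}=a_jg(x_j)+b_j\quad(1\le j\le n),\qquad 0\le a_j\le2^L,\quad|b_j|\le2^L,\quad a_1=0.\tag{3}$$

Since $a_1=0$, the value $x_{n+1}$ depends only on $(a,b)$. To handle large weights we substitute $x=\sinh y$ and perturb the activation slightly. Put

$$\gamma(y)=g(\sinh y)+e^{-4L^2}\tanh y,\qquad \sinh y_{j+1}=a_j\gamma(y_j)+b_j.\tag{4}$$

Each step of (3) is $2^L$-Lipschitz. Hence

$$|\sinh y_{n+1}-x_{n+1}|\le n2^{nL}e^{-4L^2}\le2^{-L-1}.\tag{5}$$

Let $\rho=L^{-4}$. We claim that $\gamma$ is holomorphic on $|\operatorname{Im}y|<\rho$, and that on this strip

$$|\gamma|\le3,\quad|\gamma'|\le17L^2,\quad|\arg\gamma'|\le17L^{-2},\quad|\cosh y|\ge\tfrac12,\quad|\arg\cosh y|\le\rho.\tag{6}$$

The bounds on $\cosh y$ are immediate. For the others, write

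$$\gamma'(y)=g'(\sinh y)\cosh y+e^{-4L^2}\cosh^{-2}y,\qquad X=\cosh(\operatorname{Re}y).$$

If $X\le16L^2$, then $|\operatorname{Im}\sinh y|\le16L^{-2}$. We have $|g''/g'|=|\tanh(x/2)|\le1$ for $|\operatorname{Im}x|\le\pi/2$, so both terms of $\gamma'$ have argument at most $17L^{-2}$ in modulus. If $X>16L^2$, then $|\operatorname{Re}\sinh y|\ge3X/4$. The ratio of the first term to the second then has modulus at most $2X^3e^{-3X/4+4L^2}\le L^{-2}$. In both cases $\sinh y$ stays away from the poles of $g$, and (6) follows.

A *block* is an interval of indices $I=[p,q]\subset[1,n]$. For each real $y_p$, (4) determines $y_{p+1},\dots,y_q$. These values lie in $[-L,L]$ and are nondecreasing in $y_p$. Therefore

$$\sigma=\sum_{j\in I}y_j$$

is an increasing bijection of $\mathbb R$ as a function of $y_p$. We parametrize the orbits of the block by $\sigma$, and define its entry and exit values by

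$$\alpha_I(\sigma)=\sinh y_p,\qquad\beta_I(\sigma)=a_q\gamma(y_q)+b_q.$$

In this parameter the derivatives of the $y_j$ cannot explode.

**Lemma 1.** The functions $y_j(\sigma)$, $j\in I$, extend holomorphically to $|\operatorname{Im}\sigma|<\rho/2$. On that strip,

$$\sum_{j\in I}|y_j(\sigma)-y_j(\operatorname{Re}\sigma)|\le2|\operatorname{Im}\sigma|,\tag{7}$$

$$\operatorname{Re}\alpha_I'\ge2^{-CL^2},\qquad\operatorname{Re}\beta_I'\ge0,\qquad|\alpha_I|,|\beta_I|\le e^{|\sigma|+L^2}.\tag{8}$$

**Proof.** Put $D_p=1$ and $D_{j+1}=D_ja_j\gamma'(y_j)/\cosh y_{j+1}$. For real $\sigma$,

$$\frac{dy_j}{d\sigma}=\frac{D_j}{\sum_{k\in I}D_k}.\tag{9}$$

Regard the right side as a vector field on the set where $|\operatorname{Im}y_j|<\rho$ for all $j$. By (6), each nonzero $D_j$ has $|\arg D_j|\le18n/L^2\le1/10$. So the field is holomorphic, and its $\ell^1$ norm is at most $1/\cos(1/10)<2$.

Cauchy's existence theorem extends the solution to the disc of radius $\rho/2$ about each real point. These extensions agree on overlaps, and they satisfy (7).

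Next,

$$\alpha_I'=\frac{\cosh y_p}{\sum_kD_k},\qquad \beta_I'=\frac{a_q\gamma'(y_q)D_q}{\sum_kD_k}.$$

Each is zero or has argument at most $1/2$ in modulus, and $|D_k|\le2^{2L^2}$. This gives the first two bounds in (8). The last follows from $|y_p|\le|\sigma|+L^2$ and $|\gamma|\le3$. ∎

An *arithmetic formula* is an expression tree with the operations $+,-,\times,\div$ and constants in $\mathbb Q(i)$.

**Lemma 2.** Let $I$ consist of a block $I_1$ followed by a block $I_2$. Let $r\in[L^{-8},\rho/16]$ be rational, let $|\operatorname{Re}\sigma|\le L^3$ and $|\operatorname{Im}\sigma|\le r$, and let $m\ge L^3$.

There are $mL^{O(1)}$ nodes $z\in\mathbb Q(i)$, with $|\operatorname{Re}z|\le2L^2$ and $|\operatorname{Im}z|\le3r$, and two arithmetic formulas of size $mL^{O(1)}$ with the following property. Given

$$\alpha_{I_1}(\sigma-z),\quad\beta_{I_1}(\sigma-z),\quad\alpha_{I_2}(z),\quad\beta_{I_2}(z)$$

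at all nodes to within $2^{-Cm}$, the formulas return $\alpha_I(\sigma)$ and $\beta_I(\sigma)$ to within $2^{-m}$, without dividing by zero. The nodes and formulas do not depend on $(a,b)$.

**Proof.** Take the orbit of $I$ with parameter $\sigma$, and put $z_*=\sum_{j\in I_2}y_j(\sigma)$. By (7), $|\operatorname{Re}z_*|\le L^2$ and $|\operatorname{Im}z_*|\le2r$. Define

$$H(z)=\alpha_{I_2}(z)-\beta_{I_1}(\sigma-z).$$

For real $\sigma$ the definitions give

$$H(z_*)=0,\qquad\alpha_I(\sigma)=\alpha_{I_1}(\sigma-z_*),\qquad\beta_I(\sigma)=\beta_{I_2}(z_*).\tag{10}$$

These identities extend to $|\operatorname{Im}\sigma|\le r$ by analytic continuation.

On the convex strip $|\operatorname{Im}z|<4r$, (8) gives $\operatorname{Re}H'\ge2^{-CL^2}$. Integrating along a segment yields

$$|H(z)|\ge2^{-CL^2}|z-z_*|.\tag{11}$$

Thus $z_*$ is the only zero of $H$ in the strip, and it is simple. Let $\Gamma$ be the boundary of the rectangle $|\operatorname{Re}z|\le2L^2$, $|\operatorname{Im}z|\le3r$. For $G(z)=\alpha_{I_1}(\sigma-z)$ or $G(z)=\beta_{I_2}(z)$, the residue theorem gives

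$$G(z_*)=\oint_\Gamma\frac{G}{H}\,dz\Big/\oint_\Gamma\frac{dz}{H}.\tag{12}$$

By (8) and (11), $|G|$, $|H|$ and $1/|H|$ are at most $2^{O(L^3)}$ within distance $r/2$ of $\Gamma$. The denominator in (12) equals $2\pi i/H'(z_*)$. By Cauchy's estimate its modulus is at least $2^{-O(L^3)}$.

Cut $\Gamma$ into $L^{O(1)}$ segments of length at most $r/20$. On each segment, replace the integrand by its interpolating polynomial at $m'$ equally spaced nodes. By Hermite's remainder formula, each integral changes by at most $2^{O(L^3)-m'}$. The quadrature weights lie in $\mathbb Q(i)$ and have modulus $2^{O(m')}$.

Take $m'$ to be a large constant multiple of $m$. The quotient of the two sums is then within $2^{-m-1}$ of (12). Every divisor in it has modulus at least $2^{-O(m)}$, and every intermediate value has modulus at most $2^{O(m)}$. So errors of $2^{-Cm}$ in the supplied values keep the divisors nonzero and change the result by at most $2^{-m-1}$. ∎

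**Lemma 3.** In time $L^{O(\log n)}$ one can construct an arithmetic formula in $(a,b)$, of size $L^{O(\log n)}$ and with constants of $L^{O(1)}$ bits, that is defined, real and within $2^{-L}$ of $x_{n+1}$ on the whole parameter box in (3).

**Proof.** Since $a_1=0$, we have $\sinh y_{n+1}=\beta_{[1,n]}(0)$. Apply Lemma 2 recursively, halving the blocks. There are $k_0=\lceil\log n\rceil$ levels. At level $k$ use

$$r_k=4^{k-k_0-1}\rho,\qquad m_k=C^kL^3=L^{O(1)}.$$

The arguments at level $k$ satisfy $|\operatorname{Im}\sigma|\le r_k$ and $|\operatorname{Re}\sigma|\le2kL^2\le L^3$. So Lemma 2 applies for all $k<k_0$.

For a block $\{j\}$ we have $\alpha(\sigma)=\sinh\sigma$ and $\beta(\sigma)=a_j\gamma(\sigma)+b_j$. The argument $\sigma$ does not depend on $(a,b)$. Hence $\sinh\sigma$ and $\gamma(\sigma)$ are constants, which we round to $L^{O(1)}$ bits.

Each level multiplies the size by $L^{O(1)}$. To make the result real, average the formula with the one obtained by conjugating its constants. The error bound follows from (5). ∎

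### 4.2. Computing with one increasing register

For $t\in Q=[-1,1]^{P-1}$ put $w(t)=(8,16,5t_1,\dots,5t_{P-1})$, and define

$$G_p(e)=8[g(p+e)-g(p)].$$

Choose *reference values* $p_j\in[-4,4]$ and write $S^j=p_j+e_j$. Suppose that the inputs at time $j$ are

$$\xi_1^j=\frac{p_j-8g(p_{j-1})+b}{16},\qquad \xi_{i+1}^j=\frac{b'}5,\tag{13}$$

with the other coordinates zero. Then the neuron with weights $w(t)$ satisfies

$$e_j=G_{p_{j-1}}(e_{j-1})+b+b't_i.\tag{14}$$

We have $G_0(e)=4\tanh(e/2)$ and $G_p'(0)=2/\cosh^2(p/2)$. Let $p_*\in(-3,0)$ satisfy $G_{p_*}'(0)=1/2$. By (F3), near $0$,

$$2^mG_{p_*}^{\circ m}\big(G_0^{\circ m}(2^{-m}u)\big)=\Theta(u)+O(2^{-m}),\qquad\Theta=\mathcal K\circ\mathcal P.\tag{15}$$

Here $\mathcal P(2u)=G_0(\mathcal P(u))$ and $\mathcal K(G_{p_*}(u))=\mathcal K(u)/2$. The two maps have the expansions

$$G_0(u)=2u-\tfrac16u^3+\cdots,\qquad G_{p_*}(u)=\tfrac12u+\tfrac{\sqrt3}8u^2+\tfrac5{96}u^3+\cdots.$$

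Comparing coefficients gives $\mathcal P=u-\frac1{36}u^3+\cdots$ and $\mathcal K=u+\frac{\sqrt3}2u^2+\frac{23}{36}u^3+\cdots$. Therefore

$$\Phi(u):=\tfrac{\sqrt3}2\,\Theta\big(\tfrac{2u}{\sqrt3}\big)=u+u^2+(1-\kappa)u^3+O(u^4),\qquad\kappa=\tfrac5{27}.\tag{16}$$

Fix $r_0>0$ such that (15) holds for $|u|\le4r_0$. Put $\Phi_\delta(u)=\Phi(\delta u)/\delta$ and $\Phi_0(u)=u$.

A *program* is a list of instructions acting on one real register $u$. Each instruction has one of the forms

$$u\leftarrow au+b+b't_i\quad(a>0),\qquad\qquad u\leftarrow\Phi_\delta(u),$$

with rational constants. A run is *legal* if $|\delta u|\le r_0$ at each instruction of the second form. A program *adds $f$ with precision $L$* if, for all $t\in Q$ and $|u|\le2^L$, its run is legal and ends within $2^{-L}$ of $u+f(t)$.

Changing the signs of all $b,b',\delta$ conjugates a program by $u\mapsto-u$, so the new program adds $-f$. Conjugating also by a scaling, we can add $af$ for any rational $a$ with $1/8\le|a|\le8$. This costs two instructions and three bits of precision. Sums are added by concatenation.

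The next lemma is the main step. The number of calls that it makes to the given program does not depend on the degree of $q$.

**Lemma 4.** Let $L$ be sufficiently large, and let $|f|\le1$ on $Q$. Let $q$ be a polynomial of degree at most $\sqrt L$ whose coefficients are rationals of at most $L$ bits. From a program of length $\ell$ that adds $f$ with precision $CL$, one can construct a program of length $6\ell+L^{O(1)}$ that adds $q\circ f$ with precision $L$. The new constants have $O(L)$ bits. The construction takes time polynomial in $L$ and the size of the given program.

**Proof.** We may assume $q(0)=0$. At first we allow complex constants and exact additions of multiples of a number $s$. At the end we take $s=f(t)/4$.

Put $K=6L$ and $h=K^{-C_0}$, where $C_0$ is a sufficiently large absolute integer. Write $O^*(X)$ for a quantity bounded by $K^CX$, with $C$ independent of $C_0$. Let

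$$s=s(v)=\frac{2v}{1+v^2},\qquad v\in\mathbb D=\{|v|\le1-1/K\}.$$

For $a=\cos\omega\in[-1,1]$ we have $1-as=(1-ve^{i\omega})(1-ve^{-i\omega})/(1+v^2)$. Hence $|s|\le2K$ and $|1-as|\ge1/(2K^2)$. It follows that every point within $1/(4K^2)$ of $\pm s$ lies in

$$\Omega=\{u:\ |u|\le3K,\ \ |1-au|\ge1/(4K^2)\text{ for all }a\in[-1,1]\}.$$

*Step 1: creating a pole.* In the coordinate $z=1/u$, (16) shows that $\Phi_\delta$ acts by

$$z\mapsto z-\delta+\kappa\delta^2/z+O(|\delta|^3/|z|^2).\tag{17}$$

For $a\in[-1,1]$ and complex $\mu$ with $|\mu-2|\le1$, let $X_{a,\mu}$ be the following sequence of instructions $\Phi_\delta$:

- $h^{-3}$ steps with $\delta=h^3a$;
- one step with $\delta=h\sqrt{\mu/(2\kappa)}$, and one with the opposite $\delta$;
- $h^{-3}$ steps with $\delta=-h^3a$.

If $0\ne u\in\Omega$, then $z$ has distance at least $1/(12K^3)$ from $[-1,1]$. By induction, the running value stays within $O^*(h)$ of the segment from $z$ to $z-a$. So (17) applies at every step.

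The first part maps $z$ to $z-a+O^*(h^3)$. The second adds $h^2\mu/(z-a)+O^*(h^3)$. The third adds $a+O^*(h^3)$. Returning to $u$, we obtain

$$X_{a,\mu}(u)=u-h^2\mu\frac{u^3}{1-au}+O^*(h^3),\qquad u\in\Omega.\tag{18}$$

*Step 2: coefficients of either sign.* For $1\le i\le K$ put $\omega_i=\pi i/(K+1)$ and $a_i=\cos\omega_i$. For $\nu\in\mathbb C^K$ define

$$\varphi_\nu(s)=\sum_{i=1}^K\nu_i\frac{s}{1-a_is}.$$

For $\|\nu\|_\infty\le1$, let $A_\nu(u,s)$ be the result of these operations:

1. Add $s$.
2. Apply $X_{a_i,\,2-a_i^2\nu_i}$ for $i=1,\dots,K$, and then $\Phi_\delta$ with $\delta=h^2\sum_ia_i\nu_i$.
3. Add $-2s$.
4. Apply $X_{-a_i,\,2}$ for $i=1,\dots,K$.
5. Add $(1+h^2\sum_i\nu_i)s$.

Let $|u|\le1/(8K^2)$. Each map $X$ is entered within $O^*(h^2)$ of $u\pm s$, hence in $\Omega$. So $A_\nu=u+O^*(h^2)$.

At $u=0$, the terms coming from the constant $2$ in operations 2 and 4 cancel, up to $O^*(h^3)$. The remaining terms combine by the identity

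$$\frac s{1-as}=s+as^2+\frac{a^2s^3}{1-as}.$$

Using Cauchy's estimate for the derivative, we get

$$A_\nu(0,s)=h^2\varphi_\nu(s)+O^*(h^3),\qquad\partial_uA_\nu=1+O^*(h^2)\quad\text{for }|u|\le\frac1{16K^2}.\tag{19}$$

*Step 3: controlling value and slope together.* Define

$$\Psi(u,s)=A_{\nu'}\big(\Phi_{1/h}(A_\nu(u,s)),\,s\big).$$

This map uses $s$ six times. It is holomorphic and bounded by $1$ for $|u|\le h^2$, $v\in\mathbb D$ and $\|\nu\|_\infty,\|\nu'\|_\infty\le1$. By (16) and (19),

$$\Psi(0,s)=h^2\varphi_{\nu+\nu'}(s)+O^*(h^3),\qquad\partial_u\Psi(0,s)=1+2h\varphi_\nu(s)+O^*(h^2).\tag{20}$$

At $s=0$ these two quantities are exactly $0$ and $1$.

The coefficient of $v^k$ in $\varphi_\nu(s(v))$ is $2\sum_i\nu_i\sin(k\omega_i)/\sin\omega_i$. Let $U(v)=\sum_{k\ge1}U_kv^k$ be holomorphic on $\mathbb D$. By the orthogonality of discrete sines, there is exactly one $\nu=\mathcal TU$ with $\varphi_\nu(s(v))=U(v)+O(v^{K+1})$, namely

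$$(\mathcal TU)_i=\frac{\sin\omega_i}{K+1}\sum_{k=1}^KU_k\sin(k\omega_i).$$

Since $(1-1/K)^{-K}\le4$, Cauchy's estimate gives $\|\mathcal TU\|_\infty\le4\sup_{\mathbb D}|U|$. Applying $\mathcal T$ to (20) therefore yields

$$\mathcal T\frac{\partial_u\Psi(0,s)-1}{2h}=\nu+R_1,\qquad\mathcal T\frac{\Psi(0,s)}{h^2}=\nu+\nu'+R_2.$$

The remainders $R_1,R_2$ are $O^*(h)$, holomorphic in $(\nu,\nu')$, and real for real arguments.

Now take $U(v)=2^{-4L}q(4s(v))$. For large $L$,

$$\sup_{\mathbb D}|U|\le2^{-3L}\sqrt L\,(8K)^{\sqrt L}\le h^2/16.$$

Thus the map

$$(\nu,\nu')\mapsto\big(-R_1,\ h^{-2}\mathcal TU+R_1-R_2\big)$$

sends $[-\frac12,\frac12]^{2K}$ into itself. By Cauchy's estimate its Lipschitz constant is $O^*(h)\le1/2$. Choose $(\nu,\nu')$ to be its fixed point. Then $\Psi(0,s(v))-U(v)$ and $\partial_u\Psi(0,s(v))-1$ both vanish to order at least $K+1$ at $v=0$.

*Step 4: the real program.* Both of these functions are bounded by $1$ on $\mathbb D$. Every real $s$ with $|s|\le1/4$ equals $s(v)$ for some $|v|\le1/4$. At such a point, Schwarz's lemma bounds both functions by $2^{-K}$.

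The remainder after the linear term of $\Psi$ in $u$ is at most $2|u|^2h^{-4}$ for $|u|\le h^2/2$. Hence, for $|x|\le2^L$,

$$\big|2^{4L}\Psi(2^{-4L}x,s)-x-q(4s)\big|\le4h^{-4}2^{-2L}\le2^{-L-1}.\tag{21}$$

Along this real run, each $\Phi_\delta$ has $|\delta u|=O^*(h)\le r_0/2$ and derivative $1+O(|\delta u|)$. Inside the maps $X$ we have $|z|\ge2$, so the sum of $|\delta u|$ over the whole run is $O(K)$. Small perturbations are therefore magnified by at most $2^{O(L)}$.

Round the constants to $O(L)$ bits. Replace the six additions of multiples of $s=f(t)/4$ by scaled copies of the given program. If its precision $CL$ is large enough, the run remains legal and the result changes by at most $2^{-L-1}$.

Finally, the fixed point is found to the required accuracy by $O(L)$ iterations. By (15), $\Phi$ can be evaluated in time polynomial in the number of required bits. The Taylor coefficients needed for $\mathcal T$ are obtained from values at $O(L)$ equally spaced points of $|v|=1/2$. ∎

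**Lemma 5.** Let a program have at most $\ell$ instructions, with constants of at most $\ell$ bits. Suppose that its run from $u=0$ is legal for every $t\in Q$, with result $u(t)$. Put $m=C\ell^2$. There is a sequence of $O(\ell^3)$ inputs in $[-1,1]^P$ that takes the neuron with weights $w(t)$ from $S=4$ to a state with

$$|2^mS-u(t)|\le1/20\qquad(t\in Q).$$

The first coordinates of the inputs are computable to any accuracy in polynomial time. The other coordinates are rationals of $O(m)$ bits.

**Proof.** Represent the register by $e=2^{-m}u$ in (14), starting with reference value $4$. Along the exact run, $|u|\le2^{O(\ell^2)}$.

To multiply by $a\in[2^{-O(\ell)},2^{O(\ell)}]$, write $a$ as a product of $O(\ell)$ factors in $[1/2,2]$. Each factor equals $G_p'(0)$ for some $p\in[p_*,0]$. Since $G_p(e)=G_p'(0)e+O(e^2)$, the error in units of $u$ is $2^{-m+O(\ell^2)}$. Additions are supplied directly by (14).

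To apply $\Phi_\delta$ with $\delta>0$, first multiply by $2\delta/\sqrt3$. Then take $m$ steps with reference value $0$ and $m$ steps with reference value $p_*$. Finally multiply by $\sqrt3/(2\delta)$. By (15), the error is again $2^{-m+O(\ell^2)}$. For $\delta<0$, use $|\delta|$ and $-p_*$, noting that $G_{-p}(e)=-G_p(-e)$.

Each instruction is $2^{O(\ell)}$-Lipschitz near the exact run. The total error is therefore $2^{-m+O(\ell^2)}\le1/20$. Take the last reference value to be $0$, so that $S=e$. ∎

### 4.3. Proofs of the theorems

**Proof of Theorem 1.** Every minimizer satisfies $\lambda\|w\|^2\le E(0)$. So it lies in a box $|w_i|\le B$, where $B=2^{O(N)}$ depends only on the data and $\lambda$. Differentiating (1) shows that the gradient and Hessian of $E$ are bounded by some $B_1=2^{O(NJ)}$ within distance $1$ of this box.

Split the box according to the sign of $w_0$. For $w_0\ge0$, each $\zeta^j$ is the end of a chain (3) with $n=j+1$, whose last step has $a=1$ and $b=0$. For $w_0\le0$, use $g(-x)=1-g(x)$. The values $(-1)^jS^j$ then follow such a chain with recurrent coefficient $-w_0$. In both cases all coefficients are affine in $w$.

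Apply Lemma 3 with $L=CN$. On each half-box we obtain a formula $R(w)$ of size $Z=N^{O(\log J)}$ with

$$|R-E|\le\varepsilon/8.\tag{22}$$

Expand $R$ as a quotient of polynomials, without cancelling. The denominator has no zero on the half-box, because the formula never divides by zero. Multiplying by the conjugate denominator gives $R=U/V$, where $U,V\in\mathbb Z[w]$ and $V>0$ on the half-box. The degrees are $O(Z)$, and the coefficients have $ZN^{O(1)}$ bits. The expansion takes time $Z^{O(P)}$.

By (F1), we can decide in time $N^{O(P\log J)}$ whether $U\le\theta V$ at some point of a given sub-box. By bisection, find $\theta\le\min R+\varepsilon/8$ for which $\{R\le\theta\}$ is nonempty, where the minimum is over both half-boxes. Then bisect the appropriate half-box, always keeping a part that meets this set, until its diameter is at most $\varepsilon/(2B_1)$. By (22), its centre $\hat w$ is $\varepsilon$-optimal. The number of decisions is $N^{O(1)}$.

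A gradient step with learning rate $1/B_1$ shows that

$$\|\nabla E(\hat w)\|^2\le2B_1\big(E(\hat w)-\min E\big).$$

Running the algorithm with accuracy $\min\{\varepsilon,\varepsilon^2/(2B_1)\}$ therefore proves (a).

For (b), split the box into at most $2^W$ parts according to the signs of the recurrent weights. In Lemma 3 the $b_j$ are independent variables, so the formulas for lower layers can be substituted into those for higher layers. Each layer magnifies errors by at most $2^{O(NJ)}$, so $L=N^{O(1)}$ suffices. The resulting formula has size $N^{O(D\log J)}$ and $W$ variables. The rest of the argument is unchanged. ∎

**Proof of Theorem 2.**

*Step 1: encoding the formula.* Put $t_i=w_{i+1}/5$. Assign to the variables of $F$ distinct functions $Y_1,\dots,Y_n$ from the list

$$T_{16^k}(t_i),\qquad1\le i<P,\quad1\le k\le d^2,$$

where $T_k$ is the Chebyshev polynomial of degree $k$. A positive sign means true.

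Let $t_i=\cos2\pi x$, where $x$ has the base-16 expansion $0.4x_1\cdots x_{d^2}$ with $x_k\in\{0,8\}$. Then $|t_i|\le1/2$. Also $T_{16^k}(t_i)\ge\cos(\pi/8)$ if $x_k=0$, and $T_{16^k}(t_i)\le-\cos(\pi/8)$ if $x_k=8$. So every assignment has a *witness* $t$ of this form.

By Weierstrass' theorem, fix a rational polynomial $q_0:[-1,1]\to[-1,1]$ with $q_0\ge0.8$ on $[-1,0.1]$ and $q_0\le-0.8$ on $[0.8,1]$. Balance $F$ by (F2), and replace each NAND gate by $q_0$ applied to the mean of its two inputs. This gives a function $f_F:Q\to[-1,1]$. If all $|Y_i|\ge0.8$, then $|f_F|\ge0.8$ and the sign of $f_F$ is the value of $F$. Put

$$f=f_F-2\sum_{i=1}^n\big(4(1-Y_i^2)\big)^{2d+4}.$$

This function has two properties.

(i) At a witness of a satisfying assignment, $f\ge0.6$. This follows from $4\sin^2(\pi/8)<0.6$ and $n\le2^d$.

(ii) If $t\in Q$ and $f(t)>-0.6$, then all $Y_i$ are nonzero and their signs satisfy $F$. Indeed, the sum is less than $1$, so $|Y_i|>\sqrt3/2$ for all $i$, and $f_F>-0.6$.

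Each $Y_i$ is a composition of at most $d$ Chebyshev polynomials of degree at most $16^d$. So each term of $f$ is built in $O(d)$ levels from means of two functions and from polynomials of degree $2^{O(d)}$. The arguments of these polynomials always lie in $[-1,1]$.

Apply Lemma 4 recursively, with precision $2^{Cd}$ at the top. Each level multiplies the required precision and the number of calls by a constant. We obtain a program that computes $f$ from $u=0$ to within $1/20$. Its length, its bit size and its construction time are $2^{O(d)}$.

Lemma 5 turns this program into an input sequence of length $\ell_1=2^{O(d)}$ whose final state satisfies

$$|2^mS-f(t)|\le0.1\qquad(t\in Q).\tag{23}$$

By adding idle steps at $S=4$, we arrange that $\ell_1\ge m+C'2^d$ for a large constant $C'$. Put $M=4\ell_1^2$.

*Step 2: the training data.* The sequence has three stages.

- **Calibration.** There are five stretches of $M$ steps, with constant reference values $p=4,0,-4,0,4$ in this order. The inputs are (13) with $b=b'=0$, reading $g(p_0)$ as $\zeta^0=0$. The targets are $g(p)$.
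- **Computation.** These are the $\ell_1$ steps constructed above, with targets $1/2$.
- **Tests.** There are $2P-1$ stretches of $M$ steps with $\xi_1=-1/4$, so that at $w(t)$ the state follows $S\mapsto G_0(S)$. The target is $g(S_+)>0.97$, where $S_+\approx3.83$ is the positive fixed point of $G_0$. The first stretch has no other input. The others correspond to the pairs $(i,\pm)$, $1\le i<P$, and have $\xi_{i+1}=\pm1$ at their first step only.

Thus $J=(2P+4)M+\ell_1\le5PM$. Round $\xi_1^j$ and $O^j$ to $3J$ bits. If $|w_0|\le9$ and $|w_1|\le17$, every step is $3$-Lipschitz in $S$, and the rounding changes $E$ by less than $1$.

*Step 3: proof of (a).* Take $w=w(t)$ for a witness of a satisfying assignment, and use the unrounded data. Calibration contributes no error. Computation contributes at most $\ell_1$.

By (i) and (23), the first test starts from $S\ge2^{-m-1}$. The state reaches $1$ in $O(m)$ steps and then converges geometrically to $S_+$. Each later test begins by moving the state by at most $2.5$, after which it converges to $S_+$ again. So the tests contribute $O(m+P)$.

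The penalty is $O(P)$. Hence $E(w)=O(\ell_1)=O(\sqrt J)$.

*Step 4: calibration determines $w_0$ and $w_1$.* Let $w$ be any vector with $E(w)\le c_1M$, where $c_1$ is a small absolute constant. Each half of each stretch then contains two consecutive times at which $|\zeta^j-O^j|\le3\sqrt{c_1}$.

Take one such pair in each of the first two stretches. The equations $w_0\zeta^{j-1}+w_1\xi_1^j=g^{-1}(\zeta^j)$ form a small perturbation of the linear system

$$g(4)w_0+\frac{4-8g(4)}{16}w_1=4,\qquad\frac12w_0-\frac14w_1=0.$$

This system has determinant $-1/8$ and solution $(8,16)$. Hence

$$\Delta_0=w_0-w_1/2\quad\text{and}\quad\Delta_1=w_1/16-1$$

are $O(\sqrt{c_1})$. We may now pass to the unrounded data, for which $E(w)\le2c_1M$.

During calibration,

$$e_j=w_0\big[g(p_{j-1}+e_{j-1})-g(p_{j-1})\big]+\Delta_0\,g(p_{j-1})+\Delta_1p_j.\tag{24}$$

Within a stretch with reference value $p$, this is the iteration of one increasing map. On a fixed small interval $[-r,r]$, its derivative is at most $1/2$ for $p=\pm4$ and at least $3/2$ for $p=0$. It has a unique fixed point $\bar e_p$ there, which is analytic in $\Delta=(\Delta_0,\Delta_1)$:

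$$\bar e_p=\frac{\Delta_0\,g(p)+\Delta_1p}{1-8g'(p)}+O(\|\Delta\|^2).$$

Put $\tau=(2/3)^{M/2}$. In a stretch with $p=\pm4$, the deviation lies in $[-r,r]$ at some time in the first half. It therefore ends at $\bar e_p+O(\tau)$. By (24), a following stretch with reference value $0$ starts at $\bar e_p-\Delta_1p+O(\tau)$, which lies in $[-r,r]$.

The orbit in that following stretch is monotone, and it lies in $[-r,r]$ at some time in the second half. So it stays in $[-r,r]$ throughout the first half. As the map expands there, the orbit must start within $O(\tau)$ of $\bar e_0$. Consequently,

$$\bar e_{\pm4}\mp4\Delta_1-\bar e_0=O(\tau).\tag{25}$$

With $\chi=8g'(4)\in(0,1)$, the linear parts of the two left sides are

$$\Big(\frac{g(\pm4)}{1-\chi}+\frac12\Big)\Delta_0\pm\frac{4\chi}{1-\chi}\Delta_1.$$

The coefficients of $\Delta_0$ are both positive, and those of $\Delta_1$ have opposite signs. So the two forms are independent. For small $c_1$, the inverse function theorem gives $\|\Delta\|=O(\tau)$. In particular, calibration ends at $S=4+O(\tau)$.

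*Step 5: proof of (b).* Apart from the extra inputs, the state in the tests follows $G_0$ up to an error $O(\tau)$ per step. The half-line $S\le-2^{-m-2}$ is therefore invariant within each stretch. On this half-line $\zeta<1/2$, so a stretch spent there costs more than $M/10$. This is excluded by $E(w)\le2c_1M$.

If $|t_i|>1$ for some $i$, then one of the tests $(i,\pm)$ starts at $S\le4-5+O(\tau)$, which lies in the half-line. So $t\in Q$.

The final state of the computation stage differs from the one for $w(t)$ by $O(3^{\ell_1}\tau)\le2^{-m-2}$. If $f(t)\le-0.6$, then (23) places the whole first test in the half-line. So $f(t)>-0.6$, and (ii) applies.

This proves (b) with $c=c_1/5$. The inequality between the thresholds follows from $\sqrt J\ge\ell_1\ge C'P$. ∎

**Proof of Corollary 1.** Given $1$-optimal weights for the data of Theorem 2, we can decide whether $F$ is satisfiable by evaluating $E$ approximately. This has polynomial overhead.

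For (a), fix $P$ and take $d=\lceil\sqrt{n/(P-1)}\,\rceil$. For large $n$, every formula in (H) satisfies the hypotheses of Theorem 2. The assumed algorithm decides it in time $2^{O(c_0Pd^2)}=2^{O(c_0n)}$. For small $c_0$ this contradicts (H).

For (b), consider the $k$-clique problem on a graph with $v$ vertices. If $k\le\log v$, it is expressed by a formula of size $v^{O(1)}$ with $O(\log^2v)$ variables. Taking $d=O(\log v)$ decides it in polynomial time. If $k>\log v$, the size of the graph is bounded by a function of $k$. So the $\mathrm W[1]$-complete clique problem is fixed-parameter tractable. ∎

**Proof of Theorem 3.** For (a), the penalty confines $\{E<\theta+\varepsilon\}$ to a box of side $2^{O(N)}$. Construct $R$ as in (22) on each half of this box. The sets $\{R\le\theta+\varepsilon/2\}$ together contain $\{E\le\theta\}$, and they are contained in $\{E<\theta+\varepsilon\}$. So every valley contains a connected component of one of them. By (F1), there are $N^{O(P\log J)}$ such components.

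For (b), apply Theorem 2 to a tautology in $n=(P-1)d^2$ variables, with $d$ large. With the constants of that theorem, put $\theta=\lceil C\sqrt J\rceil$ and $\varepsilon=\lfloor cJ/(3P)\rfloor$. No $Y_i$ vanishes on $\{E<\theta+\varepsilon\}$, so the sign vector is constant on each component. Every sign vector occurs at a point with $E\le\theta$. There are thus at least $2^{(P-1)d^2}$ valleys, and $d\ge c\log J$. ∎

## 5. An Example

The following example can be checked by hand. It shows why bounded weights alone do not give Theorem 1.

Let $P=2$, let $J$ be even, and take

$$\xi^1=(0,1),\qquad\xi^j=(-\tfrac14,0)\quad(j\ge2),\qquad O^j=\tfrac12.$$

For $w=(8,16,x)$ we have $S^j=G_0^{\circ(j-1)}(x)$. At $x=0$ the squared error vanishes, and

$$\frac{\partial\zeta^j}{\partial x}=2^{j-3},\qquad\frac{\partial^2E}{\partial x^2}=\frac{4^J-1}{48}+2\lambda.$$

A learning rate derived from a uniform second-order bound on a region containing this point is therefore exponentially small.

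Also, $G_0(e)\ge3e/2$ on $[0,1]$, and $G_0$ preserves $[1,\infty)$. So $|x|\ge(2/3)^{J/2}$ forces $|S^j|\ge1$ throughout the second half of the sequence, and the squared error exceeds $J/80$. The set of good values of $x$ is exponentially thin. By Markov's inequality, a polynomial that approximates $\zeta^J$ to within $0.1$ for $|x|\le1$ must have degree $2^{\Omega(J)}$. Lemma 3 gives a rational approximation of degree $J^{O(\log J)}$ with error $2^{-J}$.

The results have limits. The algorithm establishes a complexity bound, and we do not claim that it is practical. The hard instances use data with $O(J)$ bits per entry. The lower bounds require $P\ge2$, and the case $P=1$ is not settled here.
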